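\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\bnu}{\bm\nu}
\newcommand{\bl}{\bm\lambda}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bc}{\bm c}
\newcommand{\bn}{\bm n}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cmin}{c_{\min}}
\allowdisplaybreaks

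\title{Cost-Aware Pure Exploration Beyond Exponential Families:\\ The Optimal Constant at Finite Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a known one-parameter exponential family, a pairwise exploration task with arm-specific costs can be solved at asymptotic cost $T^*\log(1/\delta)$. This work shows that the same law holds in a wide range of nonparametric models, at finite confidence and with an explicit remainder. One algorithm, termed CAVE (\textbf{C}ost-\textbf{A}ware \textbf{V}ariational \textbf{E}xploration), has expected cost at most $T^*(\sqrt{\log(1/\delta)}+\widetilde O(\sqrt{Kd}))^2$ plus three pulls of each of the $K$ arms. Here $d$ is the VC dimension of the level sets of the relevant likelihood ratios. We prove that $d=2$ suffices for every comparison of arms that respects stochastic order and is stable under contamination, including bounded means, quantiles, conditional value-at-risk and stochastic dominance. For these comparisons the bound is uniform over all reward distributions. Heavy-tailed rewards, multi-parameter families, non-pairwise tasks and zero-cost arms are also treated. The main tool is a deviation inequality with leading constant one for likelihood ratios over infinite-dimensional classes. As an application, stochastically ordered arms of unknown shape and unknown variance can be explored at the cost of Gaussian arms of known variance, plus one pull of each arm per unit of $\log(1/\delta)$.
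\end{abstract}

\section{INTRODUCTION}

Pure exploration in multi-armed bandits (MAB) asks how much must be spent on samples before a question about the arms can be answered with error probability $\delta$. \citet{wu2025} gave this problem a general form. The question is a partition of the possible rankings into cells described by pairwise comparisons, and each pull has an arm-specific cost that may be zero. For rewards in a known one-parameter exponential family, they identified the constant $T^*$ in the optimal cost $T^*\log(1/\delta)$ as $\delta\to0$.

Two obstacles stand between this result and a general theory. The first is the reward model. Outcomes may be ordinal, skewed or heavy-tailed, and arms are often compared by quantiles or risk measures. Explicit optimal algorithms for such settings have been built one model at a time, each with its own dual formula and martingale. The second is the limit $\delta\to0$, which is taken with the instance fixed. In an infinite-dimensional model, it leaves open how small $\delta$ must be before $T^*$ describes the cost. The answer could depend on the tails or the support of the distributions, or polynomially on the inverse gaps.

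This work addresses both obstacles. Write $L=\log(1/\delta)$ and let $\bc$ be the cost vector. The optimal expected cost is shown to satisfy
\begin{equation}\label{eq:intro}
T^*(L-1)\ \le\ \E[\Cost]\ \le\ T^*\big(\sqrt L+\widetilde O(\sqrt{Kd})\big)^2+3\|\bc\|_1 .
\end{equation}
The contributions are the following.
\begin{itemize}
\item One algorithm, CAVE, satisfies \eqref{eq:intro} for any task with a unique answer, whenever divergences to the alternatives are witnessed by tests whose level sets have VC dimension $d$ (Theorem~\ref{thm:upper}). An overhead of order $T^*Kd$ is unavoidable in general (Proposition~\ref{pro:fano}). Unknown and zero costs are handled in Corollary~\ref{cor:zero}.
\item Every pairwise task based on a monotone and stable comparison has $d=2$, with no assumption on the reward distributions (Theorem~\ref{thm:monotone}). Neither convexity nor a dual formula is needed. The hidden factor in \eqref{eq:intro} then depends on the distributions only through $\log T^*$.
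\item Exponential families and heavy-tailed moment classes are covered for arbitrary partitions of the rankings (Theorem~\ref{thm:means}). This includes the non-pairwise tasks left open by \citet{wu2025}.
\item A deviation inequality with leading constant one is proved for all classes with VC level sets (Proposition~\ref{pro:dev}). It gives one stopping threshold for all of these models.
\item When the only assumption is that the arms are stochastically ordered, $T^*$ exceeds its known-variance Gaussian value by at most $\|\bc\|_1$ (Theorem~\ref{thm:gauss}).
\end{itemize}

\section{RELATED WORKS}

\textbf{Asymptotic optimality} for best arm identification (BAI) in exponential families is due to \citet{gk2016}, and was extended to arm-specific costs by \citet{kanarios2024} and \citet{wu2025}. Nonparametric versions exist for heavy tails \citep{ajg2020}, tail-risk measures \citep{akj2021} and bounded rewards \citep{jourdan2022}. \citet{ds2026} study the optimal first-order rate in general models. They give an example in which it differs from $1/T^*$, so some regularity is needed. All of these optimality statements concern the limit $\delta\to0$.

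\textbf{Finite-confidence bounds} with the optimal leading constant were proved for one-parameter families by \citet{dkm2019} and for Gaussian BAI by \citet{barrier2022}. Their remainders depend polynomially on the difficulty of the instance. Bounds up to constant factors are known for quantiles \citep{hr2022}, and in instance-wise form for Gaussian BAI \citep{aronow2026}. For stochastic dominance, \citet{arnold2026} construct sequential tests of power one. We do not know of an earlier bound that keeps the optimal constant uniformly over the nonparametric models treated here.

The closest work in \textbf{method} is \citet{dkm2019}. Our sampling rule follows their scheme of an optimistic online learner playing against best responses, with the update of \citet{cms2007}. The variational form of the divergence is standard \citep{nwj2010}. Averaging a likelihood ratio with $1$ is a classical device \citep{vdg1993}. Integrating over VC level sets is familiar from the study of VC-major classes \citep{baraud2016}. Predictable plug-in likelihood ratios appear in \citet{wrb2020}, and likelihood projections under stochastic order in \citet{brunk1966}. The new ingredients are Propositions~\ref{pro:lip} and~\ref{pro:dev} and the reductions of Section~\ref{sec:special}.

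\section{PROBLEM FORMULATION}

\subsection{Tasks and Costs}

Rewards lie in a Polish space $\cX$. An instance is a tuple $\bnu=(\nu_1,\dots,\nu_K)$ of laws on $\cX$, with $K\ge2$. Each pull of arm $a$ gives an independent sample of $\nu_a$ and has expected cost $c_a\ge0$. A strategy stops at a time $\tau$, returns an answer $\hat m\in[M]$ and pays $\Cost=\sum_ac_aN_a(\tau)$, where $N_a$ counts the pulls of arm $a$.

A \emph{task} specifies, for every answer $m$, the nonempty Borel set $\cW_m$ of instances at which $m$ is wrong. A strategy is \emph{$\delta$-PAC} if $\Pb_{\bnu}(\tau<\infty,\ \bnu\in\cW_{\hat m})\le\delta$ for all $\bnu$. We assume $\delta\le1/e$ throughout. Costs are evaluated at instances with a unique answer, meaning that $\bnu\notin\cW_{m}$ for exactly one $m=m^*$. For such an instance, put $\Alt(\bnu)=\cW_{m^*}$ and
\[
\Gamma(\bn)=\inf_{\bl\in\Alt(\bnu)}\sum_an_a\KL(\nu_a,\lambda_a),\qquad
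T^*(\bc,\bnu)=\inf\{\bc\cdot\bn:\ \bn\in[0,\infty)^K,\ \Gamma(\bn)\ge1\},
\]
with $0\cdot\infty=0$. We write $\rho(g)=\int g\,d\rho$. For laws on the line, $\lambda\preceq\lambda'$ denotes stochastic order, i.e., $\lambda((x,\infty))\le\lambda'((x,\infty))$ for all $x$.

\begin{example}[Pairwise Tasks]\label{ex:pair}
As in \citet{wu2025}, partition the rankings into cells $\cG_1,\dots,\cG_M$, where $\cG_m$ consists of the rankings that put $i$ above $j$ for all $(i,j)\in\cI_m$. This includes BAI, top-$k$ identification and ranking identification. Let $\trianglelefteq$ be a relation ``no better than'' between laws on an interval $\cX\subseteq\R$, and set
\[
\cW_m=\{\bl:\ \lambda_i\trianglelefteq\lambda_j\text{ for some }(i,j)\in\cI_m\}.
\]
The answer is unique if $\trianglelefteq$ compares a real score and the arms have distinct scores. It is also unique if $\trianglelefteq$ is $\preceq$ and the arms form a strict chain.
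\end{example}

\begin{example}[Arbitrary Partitions]\label{ex:part}
Let $\cM$ be a set of laws on $\R$ with finite means, and let $\cG_1,\dots,\cG_M$ be any partition of the rankings. Let $\cW_m$ contain those $\bl\in\cM^K$ whose means are listed in nonincreasing order by some ranking outside $\cG_m$. A pairwise partition and a one-parameter exponential family give the problem and the constant $T^*$ of \citet{wu2025}. Their formula for zero costs is obtained by sending $n_a\to\infty$ on the zero-cost arms.
\end{example}

\subsection{Test Classes and Regularity}

The KL divergence from an empirical law to a continuous law is infinite, so we restrict its variational formula to a class of tests.

\begin{definition}
A \emph{test class of dimension $d\ge1$} is a nonempty class $\cF$ of measurable functions $\cX\to\R$ such that:
(i) $\psi\circ g\in\cF$ for all $g\in\cF$ and all continuous nondecreasing $\psi:\R\to\R$;
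(ii) the sets $\{g>y\}$, with $g\in\cF$ and $y\in\R$, have VC dimension at most $d$;
(iii) every member is a pointwise limit of a sequence from a fixed countable subclass.
\end{definition}

Two examples are used. The \emph{monotone class} consists of all nondecreasing and all nonincreasing functions on an interval. It has $d=2$, and step functions with rational breakpoints and values give (iii). The \emph{class generated by $V$}, where $V$ is a finite-dimensional space of functions containing the constants, consists of all $\psi\circ\phi$ with $\phi\in V$ and $\psi$ as in (i). It has $d=\dim V$.

For $B\ge1$, let $\cF_B=\{g\in\cF:|g|\le B\}$ and define
\[
\Phi(g;\rho,\lambda)=\rho(g)-\lambda(e^g-1),\qquad D_B(\rho,\lambda)=\sup_{g\in\cF_B}\Phi(g;\rho,\lambda).
\]
Then $D_B$ is nondecreasing in $B$, and $0\le D_B(\rho,\lambda)\le\min\{\KL(\rho,\lambda),2B\}$.

\begin{definition}[Regularity]\label{def:reg}
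Fix a test class of dimension $d$, and let $b\ge1$. An instance $\bnu$ with a unique answer is \emph{$(d,b)$-regular} if, for every $\varepsilon\in(0,1]$ and $\bl\in\Alt(\bnu)$, there is $\bl'\in\Alt(\bnu)$ with
\[
\KL(\nu_a,\lambda_a')\le D_{b\log(e/\varepsilon)}(\nu_a,\lambda_a)+\varepsilon\qquad\text{for all }a .
\]
\end{definition}

The tests do not have to recover the divergence to every alternative. It is enough that each alternative can be replaced by one whose divergence they account for. This is what allows $d=2$ in the model of all distributions.

\section{LOWER BOUND}

The usual change of measure applies to this setting.

\begin{theorem}\label{thm:lower}
Let $\bc\ge0$ and let $\bnu$ have a unique answer and $T^*(\bc,\bnu)<\infty$. Every $\delta$-PAC strategy that stops almost surely under $\bnu$ satisfies
\[
\E_{\bnu}[\Cost]\ge T^*(\bc,\bnu)\,\kl(1-\delta,\delta)\ge T^*(\bc,\bnu)(L-1),
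\]
where $\kl$ is the binary relative entropy.
\end{theorem}

At moderate confidence the cost can be larger by a factor of order $Kd$.

\begin{proposition}\label{pro:fano}
For all $K\ge2$, $k\ge1$ and $\epsilon\in(0,1]$, there are a task with unit costs and a finite set of $(k+1,5)$-regular instances, each with $T^*\le2/\epsilon^2$, with the following property. Every $\delta$-PAC strategy satisfies $\E[\tau]\ge(2/\epsilon^2)\big((1-\delta)Kk/8-\log2\big)$ on one of these instances.
\end{proposition}

Both proofs are in Appendix~\ref{app:lower}.

\section{CAVE ALGORITHM}

CAVE receives the task, $\delta$, a test class of dimension $d$, a number $b\ge1$ and a positive cost vector with smallest entry $\cmin$. It works in steps $t=1,2,\dots$, each of which distributes a budget of $\cmin$ over the arms. Put
\[
B_t=b\log(eKt),\qquad\kappa_t=64\sqrt{dB_t^3}.
\]
Step $t$ allots fractional pulls $\bm x_t\in(0,1]^K$. Let $\bm X_t=\sum_{s\le t}\bm x_s$. At the start of step $t$, arm $a$ is pulled until it has
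\[
N_{t,a}=1+\lceil X_{t-1,a}\rceil
\]
samples, so that $X_{t,a}\le N_{t,a}\le t$. Let $\hat\nu_{t,a}$ be the empirical law of these samples, and put $\hat D_{t,a}(\bl)=D_{B_t}(\hat\nu_{t,a},\lambda_a)$. The stopping rule is checked first, and the sampling rule is applied if the algorithm continues.\footnote{Since $\cW_m$ is Borel, the infima below are universally measurable and admit universally measurable near-minimizers \citep[Chapter 7]{bs1978}.}

\subsection{Sampling Rule}

Let $\bm w_1$ be uniform on the arms. Step $t$ does the following.
\begin{enumerate}
\item Allot $x_{t,a}=w_{t,a}\cmin/c_a$, and put $\sigma_t^2=\sum_ax_{t,a}/N_{t,a}$.
\item Choose a candidate answer $m_t$ maximizing $\inf_{\bl\in\cW_m}\max_aN_{t,a}\hat D_{t,a}(\bl)$.
\item Choose $\bl_t\in\cW_{m_t}$ minimizing $\sum_ax_{t,a}\hat D_{t,a}(\bl)$ to within $\sigma_t^2$.
\item Compute
\[
U_{t,a}=\min\Big\{2B_t,\ \Big(\hat D_{t,a}(\bl_t)^{1/2}+3\kappa_tN_{t,a}^{-1/2}\Big)^2\Big\},\qquad\gamma_{t,a}=U_{t,a}\,\cmin/c_a ,
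\]
and update the probability vector by $w_{t+1,a}\propto w_{t,a}(1+\gamma_{t,a}/\sqrt L)$.
\end{enumerate}
No optimal allocation is computed. Its uniqueness and continuity therefore play no role.

\subsection{Stopping Rule}

The algorithm stops at the first step at which some answer $m$ satisfies
\begin{equation}\label{eq:stop}
Z_t(m):=\inf_{\bl\in\cW_m}\sum_aN_{t,a}\hat D_{t,a}(\bl)\ >\ \beta(t,\delta):=\big(\sqrt L+752\sqrt{Kd}\,B_t^2\big)^2 .
\end{equation}

\subsection{Decision Rule}

The output is any answer satisfying \eqref{eq:stop}.

\section{UPPER BOUND}\label{sec:upper}

We first show that $D_B$ can be estimated for all alternatives at once. We then justify the threshold and bound the cost. Complete proofs are in Appendices~\ref{app:conc} and~\ref{app:upper}.

\subsection{Convergence of the Empirical Divergences}

Let $h(\rho,\rho')=\sup_H|\sqrt{\rho(H)}-\sqrt{\rho'(H)}|$, where $H$ ranges over the sets $\{g>y\}$, $g\in\cF$, and their complements.

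\begin{proposition}\label{pro:lip}
For all laws $\rho,\rho',\lambda$ and all $B\ge1$,
\[
\big|\sqrt{D_B(\rho,\lambda)}-\sqrt{D_B(\rho',\lambda)}\big|\le11B\max\{h(\rho,\rho'),e^{-B}\}.
\]
\end{proposition}

The empirical law of $n$ samples is within $\widetilde O(\sqrt{d/n})$ of the true law in $h$. Because the bound is on the square-root scale, small divergences are estimated with small error. This keeps inverse gaps out of the remainder.

\subsection{Threshold in the Stopping Rule}

Applying Proposition~\ref{pro:lip} at confidence $\delta$ would multiply $L$ by a factor of order $B^2$. The next result makes that loss additive.

\begin{proposition}\label{pro:dev}
Let $\hat\nu$ be the empirical law of $n$ independent samples from any law $\nu$, and let $B\ge\log(en)$. Then
\[
\E\exp\Big[\Big(\sqrt{nD_B(\hat\nu,\nu)}-750\sqrt d\,B^2\Big)_+^2\Big]\le2 .
\]
\end{proposition}

\begin{proof}[Proof sketch]
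Bet on each observation with the test fitted to the earlier ones. The resulting wealth has mean at most one. Now fix the sample and shuffle it. However atypical the sample is for $\nu$, its prefixes and suffixes are typical for $\hat\nu$. The average log-wealth is therefore close to $nD_B(\hat\nu,\nu)$ for \emph{every} sample, and Jensen's inequality gives the claim.
\end{proof}

\subsection{Optimality in Expectation}

\begin{theorem}[Upper Bound]\label{thm:upper}
CAVE is $\delta$-PAC for every task, every test class and every $b\ge1$. There is an absolute constant $C$ such that, for all $\bc>0$, all $\delta\le1/e$ and every $(d,b)$-regular instance with $T^*=T^*(\bc,\bnu)<\infty$,
\[
\E_{\bnu}[\Cost]\le T^*\Big(\sqrt L+C\sqrt{Kd}\,\Lambda^{5/2}\Big)^2+3\|\bc\|_1,
\qquad\Lambda=b\log\Big(eKdbL\Big(1+\frac{T^*}{\cmin}\Big)\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The vector $\bm U_t$ dominates the divergences to some alternative, even when $m_t$ is wrong. The learner therefore collects a gain of about $\cmin/T^*$ per step. By superadditivity, its total gain is at most the evidence $Z_t(m^*)$ plus the estimation errors. On the square-root scale these errors add up to $\widetilde O(\sqrt{Kd})$.
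\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} match up to a factor $1+o(1)$ along any sequence of problems with $L\gg Kd\Lambda^5$ and $T^*L\gg\|\bc\|_1$. The distributions, the costs and the task may all vary along the sequence.

The smallest cost enters only through a logarithm, which makes zero costs easy to accommodate. Suppose, as in \citet{wu2025}, that $\bc\ge0$ is unknown and that each pull reveals an independent cost sample. Assume that these samples have finite variance. Fix $r\in(0,1/8)$. Pull each arm $\lceil\sqrt L\rceil$ times and clip the average costs to $[L^{-r},L^r]$. Then run CAVE on fresh samples with the clipped costs and $b=\log(eL)$.

\begin{corollary}\label{cor:zero}
This strategy is $\delta$-PAC. If $\bnu$ is $(d,b_0)$-regular for some $b_0$ and $T^*(\bc,\bnu)<\infty$, then $\E_{\bnu}[\Cost]/L\to T^*(\bc,\bnu)$ and $\E_{\bnu}[\tau]=O(L^{1+r})$ as $\delta\to0$.
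\end{corollary}

\section{DISCUSSION ON SPECIAL CASES}\label{sec:special}

This section verifies regularity in specific models. The proofs are in Appendix~\ref{app:special}.

\subsection{Monotone Comparisons of Arbitrary Distributions}

A relation $\trianglelefteq$ is \emph{monotone} if $\rho\preceq\lambda\trianglelefteq\lambda'\preceq\rho'$ implies $\rho\trianglelefteq\rho'$. It is \emph{$A$-stable}, for $A\ge1$, if a contamination of weight $\eta$ can be offset by one of weight $A\eta$. Precisely, whenever $\lambda\trianglelefteq\lambda'$, $0<\eta\le1/(5A)$ and $\rho,\rho'$ are any laws, there are laws $\pi,\pi'$ with
\begin{equation}\label{eq:stable}
(1-A\eta)\big((1-\eta)\lambda+\eta\rho\big)+A\eta\pi\ \trianglelefteq\ (1-A\eta)\big((1-\eta)\lambda'+\eta\rho'\big)+A\eta\pi' .
\end{equation}

\begin{theorem}\label{thm:monotone}
In Example~\ref{ex:pair}, let $\trianglelefteq$ be monotone and $A$-stable. Then every instance with a unique answer is $(2,\log(5A))$-regular for the monotone class. In particular, this holds for the following comparisons, where $F$ denotes the distribution function and $\alpha\in(0,1)$.
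\begin{enumerate}
\item[(a)] Stochastic dominance on $\R$, and the mean on $[0,1]$, with $A=1$.
\item[(b)] The quantile $\inf\{x:F(x)\ge\alpha\}$ on $\R$, and the conditional value-at-risk $\alpha^{-1}\int_0^1(\alpha-F(x))_+dx$ on $[0,1]$, with $A=1/\min\{\alpha,1-\alpha\}$.
\item[(c)] Any score $s$ of laws on $[0,1]$ such that $\Delta/A_0\le s(\lambda')-s(\lambda)\le A_0\Delta$ whenever $\lambda\preceq\lambda'$ and the means differ by $\Delta$, with $A=2A_0^4$.
\end{enumerate}
\end{theorem}

Part (c) includes all distortion risk measures with slopes in $[1/A_0,A_0]$, convex or not. In each case $(d,b)$ does not depend on $\bnu$. Theorem~\ref{thm:upper} therefore holds with the same constants for all distributions.

\subsection{Parametric and Heavy-Tailed Models}

\begin{theorem}\label{thm:means}
Let $\bnu$ belong to the stated model and have a unique answer, and let $\bmu$ be its vector of means.
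\begin{enumerate}
\item[(a)] In Example~\ref{ex:part} with a one-parameter canonical exponential family on an open parameter interval, $\bnu$ is $(2,b)$-regular for some finite $b$. For unit-variance Gaussians one can take $b=2+(\max_a\mu_a-\min_a\mu_a)^2$.
\item[(b)] In Example~\ref{ex:part} with $\cM=\{\lambda:\int|x|^pd\lambda\le1\}$, $p>1$ and $\|\bmu\|_\infty<1$, $\bnu$ is $\big(3,\log\frac{6}{1-\|\bmu\|_\infty}\big)$-regular.
\item[(c)] Consider any task whose instances lie in a $k$-parameter exponential family, with natural parameters in a compact subset of the interior of the natural parameter space. Then $\bnu$ is $(k+1,b)$-regular, with $b$ depending only on the family and that subset.
\end{enumerate}
\end{theorem}

Part (c) allows vector rewards, unknown variances and structural constraints between the arms.

\subsection{Exploration without a Reward Model}

Take $\trianglelefteq$ to be $\preceq$ on $\R$ in Example~\ref{ex:pair}, and denote the resulting constant by $T^*_{\rm sd}$. CAVE then has no model-dependent input. It is correct whenever the arms are stochastically ordered, as they are in every location family and every one-parameter canonical exponential family. The price of this generality is small.

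\begin{theorem}\label{thm:gauss}
Consider a pairwise task, costs $\bc\ge0$ and arms forming a strict chain under $\preceq$.
\begin{enumerate}
\item[(a)] If the arms have means $\bmu$ and variances at most $\sigma^2$, then
\[
T^*_{\rm sd}(\bc,\bnu)\le T^*_{\rm Gauss}(\bc,\bmu,\sigma^2)+\|\bc\|_1,
\]
where $T^*_{\rm Gauss}$ is the constant for Gaussian arms with means $\bmu$ and known variance $\sigma^2$.
\item[(b)] Suppose that the arms lie in a one-parameter canonical exponential family and that each pair in $\cI_{m^*}$ contains a zero-cost arm. Then $T^*_{\rm sd}$ equals the constant $T^*$ for that family when it is known.
\end{enumerate}
\end{theorem}

Part (a) is a fixed-confidence counterpart of the theorem of \citet{cs1958} on the efficiency of rank tests; see \citet{hajek1974} for their large-deviation efficiency. Together with Theorem~\ref{thm:upper}, it gives Gaussian performance at finite confidence under a second moment whose value is unknown. Part (b) parallels the family-free regret bounds of \citet{baudry2020}, where the best arm plays the role of the zero-cost arm.

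\section{CONCLUSIONS}

The constant $T^*$ describes the cost of pure exploration at finite confidence well beyond exponential families. The remainder is controlled by the level sets of the relevant likelihood ratios, and for monotone comparisons these are half-lines.

Several questions remain. The numerical constants and the power of $\Lambda$ are not optimized and are too large for direct practical use. Proposition~\ref{pro:fano} shows that the term $T^*Kd$ is needed for some tasks, but it does not address the cross term $T^*\sqrt{KdL}$ or particular tasks such as BAI. Finally, the guarantees concern sampling cost. The computational cost of the minimizations over $\cW_m$ depends on the task.

\begin{thebibliography}{99}\small
\bibitem[Agrawal et~al.(2020)]{ajg2020} Agrawal, S., Juneja, S., and Glynn, P. (2020). Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. In \emph{Algorithmic Learning Theory}.
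\bibitem[Agrawal et~al.(2021)]{akj2021} Agrawal, S., Koolen, W.~M., and Juneja, S. (2021). Optimal best-arm identification methods for tail-risk measures. In \emph{NeurIPS}.
\bibitem[Arnold et~al.(2026)]{arnold2026} Arnold, S., Choe, Y.~J., Scarsini, M., and Tsetlin, I. (2026). Betting on bets: Anytime-valid tests for stochastic dominance. arXiv:2604.21851.
\bibitem[Aronow et~al.(2026)]{aronow2026} Aronow, P.~M., Kallus, N., and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
\bibitem[Baraud(2016)]{baraud2016} Baraud, Y. (2016). Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. \emph{Electronic Journal of Statistics}, 10.
\bibitem[Barrier et~al.(2022)]{barrier2022} Barrier, A., Garivier, A., and Koc\'ak, T. (2022). A non-asymptotic approach to best-arm identification for Gaussian bandits. In \emph{AISTATS}.
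\bibitem[Baudry et~al.(2020)]{baudry2020} Baudry, D., Kaufmann, E., and Maillard, O.-A. (2020). Sub-sampling for efficient non-parametric bandit exploration. In \emph{NeurIPS}.
\bibitem[Bertsekas and Shreve(1978)]{bs1978} Bertsekas, D.~P. and Shreve, S.~E. (1978). \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press.
\bibitem[Boucheron et~al.(2005)]{bbl2005} Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9.
\bibitem[Brunk et~al.(1966)]{brunk1966} Brunk, H.~D., Franck, W.~E., Hanson, D.~L., and Hogg, R.~V. (1966). Maximum likelihood estimation of the distributions of two stochastically ordered random variables. \emph{Journal of the American Statistical Association}, 61.
\bibitem[Cesa-Bianchi et~al.(2007)]{cms2007} Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66.
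\bibitem[Chernoff and Savage(1958)]{cs1958} Chernoff, H. and Savage, I.~R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Annals of Mathematical Statistics}, 29.
\bibitem[Degenne et~al.(2019)]{dkm2019} Degenne, R., Koolen, W.~M., and M\'enard, P. (2019). Non-asymptotic pure exploration by solving games. In \emph{NeurIPS}.
\bibitem[Degenne and Serr\'e(2026)]{ds2026} Degenne, R. and Serr\'e, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
\bibitem[Garivier and Kaufmann(2016)]{gk2016} Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. In \emph{COLT}.
\bibitem[Garivier et~al.(2019)]{gms2019} Garivier, A., M\'enard, P., and Stoltz, G. (2019). Explore first, exploit next: The true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44.
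\bibitem[H\'ajek(1974)]{hajek1974} H\'ajek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. \emph{Annals of Statistics}, 2.
\bibitem[Hoeffding(1963)]{hoeffding1963} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58.
\bibitem[Howard and Ramdas(2022)]{hr2022} Howard, S.~R. and Ramdas, A. (2022). Sequential estimation of quantiles with applications to A/B testing and best-arm identification. \emph{Bernoulli}, 28.
\bibitem[Jourdan et~al.(2022)]{jourdan2022} Jourdan, M., Degenne, R., Baudry, D., de~Heide, R., and Kaufmann, E. (2022). Top two algorithms revisited. In \emph{NeurIPS}.
\bibitem[Kanarios et~al.(2024)]{kanarios2024} Kanarios, K., Zhang, Q., and Ying, L. (2024). Cost aware best arm identification. arXiv:2402.16710.
\bibitem[Nguyen et~al.(2010)]{nwj2010} Nguyen, X., Wainwright, M.~J., and Jordan, M.~I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Transactions on Information Theory}, 56.
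\bibitem[van~de Geer(1993)]{vdg1993} van~de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. \emph{Annals of Statistics}, 21.
\bibitem[Wasserman et~al.(2020)]{wrb2020} Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. \emph{Proceedings of the National Academy of Sciences}, 117.
\bibitem[Wu et~al.(2025)]{wu2025} Wu, D., Shi, C., Zhou, R., and Shen, C. (2025). Cost-aware optimal pairwise pure exploration. In \emph{AISTATS}. arXiv:2503.07877.
\end{thebibliography}

\appendix

\section{LOWER BOUND}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Zero-cost arms may have infinite expected counts, so we truncate time. For a horizon $H$, put $n_a=\E_{\bnu}N_a(\tau\wedge H)$. The event $\{\tau\le H,\ \hat m=m^*\}$ has probability at most $\delta$ under every $\bl\in\Alt(\bnu)$. Under $\bnu$, its probability $p_H$ increases to a limit of at least $1-\delta$. Once $p_H>\delta$, the chain rule and data processing \citep{gms2019} give
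\[
\sum_an_a\KL(\nu_a,\lambda_a)\ge\kl(p_H,\delta)\qquad\text{for all }\bl\in\Alt(\bnu).
\]
Any cost observations are given the same law under both instances. Since $\Gamma$ is homogeneous, $\E_{\bnu}[\Cost]\ge\bc\cdot\bn\ge T^*\kl(p_H,\delta)$. Let $H\to\infty$ and use $\kl(1-\delta,\delta)\ge\log(1/(2.4\delta))$. \qed

\subsection{Proof of Proposition~\ref{pro:fano}}

By the Gilbert--Varshamov bound, $\{\pm\epsilon/\sqrt k\}^{Kk}$ contains at least $e^{Kk/8}$ vectors $\theta=(\theta_1,\dots,\theta_K)$ at pairwise Hamming distance at least $Kk/4$. Let arm $a$ have law $\mathcal N(\theta_a,I_k)$, and let the task be to name $\theta$.

Two such instances satisfy $\sum_a\KL(\nu_a,\lambda_a)\ge K\epsilon^2/2$, so the uniform allocation gives $T^*\le2/\epsilon^2$. Also $\nu_a(d\nu_a/d\lambda_a)\le e^4$. Lemma~\ref{lem:clip} below then gives $(k+1,5)$-regularity for the class generated by the affine functions, with $\bl'=\bl$.

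We may assume that all expected stopping times are finite. Each observation has divergence $\epsilon^2/2$ from $\mathcal N(0,I_k)$. The mutual information between a uniform $\theta$ and the stopped history is therefore at most $(\epsilon^2/2)\max_\theta\E_\theta[\tau]$. By Fano's inequality it is at least $(1-\delta)Kk/8-\log2$. \qed

\section{CONCENTRATION RESULTS}\label{app:conc}

\subsection{Proof of Proposition~\ref{pro:lip}}

\begin{lemma}\label{lem:transfer}
Let $\xi\ge\max\{h(\rho,\rho'),e^{-B}\}$, and let $g\in\cF_B$ satisfy $\Phi(g;\rho,\lambda)\ge0$. Then
\[
\Phi(g;\rho',\lambda)\ge\Phi(g;\rho,\lambda)-10B\xi\sqrt{D_B(\rho,\lambda)}-5B\xi^2 .
\]
\end{lemma}

\begin{proof}
Write $D=D_B(\rho,\lambda)$. The function $\tilde g=\log\frac{1+e^g}2=\frac g2+\log\cosh\frac g2$ belongs to $\cF_B$. Hence
\[
D\ge\Phi(\tilde g;\rho,\lambda)=\tfrac12\Phi(g;\rho,\lambda)+\rho\big(\log\cosh\tfrac g2\big)\ge\rho\big(\log\cosh\tfrac g2\big).
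\]
For $z\ge0$ we have $\tanh z\ge z/(1+z)$, and so $\log\cosh z\ge z^2/(2+2z)$. Thus $\log\cosh(g/2)\ge g^2/(12B)$, and
\begin{equation}\label{eq:var}
\rho(g^2)\le12BD .
\end{equation}

Next, $\rho(g)=\int_0^B[\rho(g>y)-\rho(g\le-y)]\,dy$, and likewise for $\rho'$. Each set $H$ in this integral satisfies $|\rho(H)-\rho'(H)|\le2\xi\sqrt{\rho(H)}+\xi^2$. Therefore
\[
|\rho(g)-\rho'(g)|\le2\sqrt2\,\xi\int_0^B\sqrt{\rho(|g|\ge y)}\,dy+2B\xi^2 .
\]
The range $y\le\xi$ contributes at most $\xi$ to the integral. If $\xi<B$, the Cauchy--Schwarz inequality, $\log(B/\xi)\le2B$ and \eqref{eq:var} bound the rest by
\[
\Big(\int_0^By\,\rho(|g|\ge y)\,dy\Big)^{1/2}\Big(\log\frac B\xi\Big)^{1/2}\le\sqrt{B\rho(g^2)}\le B\sqrt{12D}.
\]
This gives $|\rho(g)-\rho'(g)|\le10B\xi\sqrt D+5B\xi^2$, which is the claim.
\end{proof}

Take $\xi=\max\{h(\rho,\rho'),e^{-B}\}$ and $D'=D_B(\rho',\lambda)$. Since $0\in\cF_B$, the supremum defining $D$ may be restricted to tests with $\Phi\ge0$. The lemma gives $D'\ge D-10B\xi\sqrt D-5B\xi^2$. Hence $(\sqrt D-5B\xi)^2\le D'+30B^2\xi^2$, and $\sqrt D\le\sqrt{D'}+11B\xi$. Exchanging $\rho$ and $\rho'$ completes the proof. \qed

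\subsection{Proof of Proposition~\ref{pro:dev}}

Denote the observations by $R_1,\dots,R_n$. Let $\rho_j$ and $\rho_j'$ be the empirical laws of the first $j$ and of the last $j$ observations. Put $D=D_B(\hat\nu,\nu)$, $Y=\sqrt{nD}$ and $u=32dB$.

\paragraph{A wealth process.}
Let $g_1=0$. For $i\ge2$, put $D_i=D_B(\rho_{i-1},\nu)$ and choose $g_i\in\cF_B$, as a function of $R_1,\dots,R_{i-1}$, with
\[
\Phi(g_i;\rho_{i-1},\nu)\ge(D_i-1/n)_+ .
\]
By properties (i) and (iii), $g_i$ can be chosen measurably from a countable class. Define
\[
W=\exp\sum_{i=1}^n\big[g_i(R_i)-\nu(e^{g_i}-1)\big].
\]
Since $ze^{1-z}\le1$, each factor has conditional mean at most one, so $\E W\le1$.

Let $\E_{\rm sh}$ denote the average over uniform reorderings of a fixed sample. Exchangeability and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\E\exp(\E_{\rm sh}\log W)\le\E W\le1 .
\end{equation}
Under reordering, $R_i$ has conditional law $\rho'_{n-i+1}$ given the first $i-1$ entries. Thus
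\begin{equation}\label{eq:shuffle}
\E_{\rm sh}\log W=\sum_{i=2}^n\E_{\rm sh}\,\Phi(g_i;\rho'_{n-i+1},\nu).
\end{equation}

\paragraph{A lower bound for every sample.}
Fix the sample. Each of $\rho_j$ and $\rho_j'$ is the empirical law of $j$ draws without replacement from it. The binomial Chernoff bounds remain valid for such draws \citep[Theorem 4]{hoeffding1963}, and $\kl(p,q)\ge(\sqrt p-\sqrt q)^2$. So for a fixed set $H$, the event $|\sqrt{\rho_j(H)}-\sqrt{\hat\nu(H)}|>\sqrt{u/j}$ has probability at most $2e^{-u}$, and likewise for $\rho'_j$.

By Sauer's lemma, the sets defining $h$ have at most $2(n+1)^d$ traces on the sample. Outside an event of probability $p_0\le8n(n+1)^de^{-u}$, we therefore have
\[
h(\rho_j,\hat\nu)\le\sqrt{u/j}\quad\text{and}\quad h(\rho_j',\hat\nu)\le\sqrt{u/j}\qquad\text{for all }j\le n .
\]
Because $n+1\le e^B$, we have $4Bnp_0\le1$.

Put $\xi_i=\sqrt{u/(i-1)}+\sqrt{u/(n-i+1)}$, which is at least $e^{-B}$. Outside the exceptional event, $\xi_i$ bounds both $h(\rho_{i-1},\hat\nu)$ and $h(\rho_{i-1},\rho'_{n-i+1})$. Proposition~\ref{pro:lip} gives $|\sqrt{D_i}-\sqrt D|\le11B\xi_i$, and Lemma~\ref{lem:transfer} gives
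\begin{align*}
\Phi(g_i;\rho'_{n-i+1},\nu)&\ge D_i-\tfrac1n-10B\xi_i\sqrt{D_i}-5B\xi_i^2\\
&\ge D-\tfrac1n-32B\xi_i\sqrt D-115B^2\xi_i^2 .
\end{align*}
On the exceptional event, the left side is at least $-2B\ge D-4B$.

Now $\sum_i\xi_i\le4\sqrt{un}$ and $\sum_i\xi_i^2\le4u\log(en)\le4uB$. Write $z=\sqrt d\,B^2$. Using $(n-1)D\ge Y^2-2B$ in \eqref{eq:shuffle}, we obtain
\[
\E_{\rm sh}\log W\ge Y^2-128B\sqrt u\,Y-460uB^3-2B-2\ge Y^2-725zY-14724z^2 .
\]
Both roots of the last quadratic are below $750z$. It is therefore at least $(Y-750z)^2$ when $Y\ge750z$. With \eqref{eq:jensen}, this gives $\E\exp[(Y-750z)_+^2]\le1+1$. \qed

\section{PROOFS OF SECTION~\ref{sec:upper}}\label{app:upper}

We realize the rewards as $K$ independent i.i.d.\ sequences. Let $\hat\nu_a^{(j)}$ be the empirical law of the first $j$ rewards of arm $a$. The letter $C$ denotes absolute constants.

\subsection{Proof of Theorem~\ref{thm:upper}: Correctness}

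Fix $t$ and $\bm N\in\{1,\dots,t\}^K$, and put $Y_a^2=N_aD_{B_t}(\hat\nu_a^{(N_a)},\nu_a)$. Proposition~\ref{pro:dev}, independence and Markov's inequality give
\[
\Pb\Big(\sum_a\big(Y_a-750\sqrt d\,B_t^2\big)_+^2>L+3KB_t\Big)\le2^K\delta\,e^{-3KB_t}.
\]
The sum of these bounds over $\bm N$ and $t$ is at most $\delta\sum_t(2t)^K(eKt)^{-3K}\le\delta$. Outside the union of these events, for all $t$ and $\bm N$,
\[
\Big(\sum_aY_a^2\Big)^{1/2}\le\sqrt L+\sqrt{3KB_t}+750\sqrt{Kd}\,B_t^2\le\sqrt{\beta(t,\delta)} .
\]
If $\bnu\in\cW_m$, taking $\bl=\bnu$ in \eqref{eq:stop} then shows that $Z_t(m)\le\beta(t,\delta)$ at every step. So no wrong answer is returned. \qed

\subsection{Proof of Theorem~\ref{thm:upper}: Cost}

Define $\Gamma_B(\bn)=\inf_{\bl\in\Alt(\bnu)}\sum_an_aD_B(\nu_a,\lambda_a)$. This function is superadditive in $\bn$, and nondecreasing in $\bn$ and in $B$. Regularity with $\varepsilon=1/s$ gives
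\begin{equation}\label{eq:reg}
\Gamma_{B_s}(\bn)\ge\Gamma(\bn)-\|\bn\|_1/s .
\end{equation}

\paragraph{Step 1: Good steps.}
We use the relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{bbl2005}. For a class of sets with growth function $\mathbb S$ and the empirical law $\hat\nu$ of $j$ samples from $\nu$, each of
\[
\sup_H\frac{\nu(H)-\hat\nu(H)}{\sqrt{\nu(H)}}\qquad\text{and}\qquad\sup_H\frac{\hat\nu(H)-\nu(H)}{\sqrt{\hat\nu(H)}}
\]
exceeds $\sqrt{u/j}$ with probability at most $4\,\mathbb S(2j)e^{-u/4}$. Hence $\Pb(h(\hat\nu,\nu)>\sqrt{u/j})\le16(2j+1)^de^{-u/4}$.

Let $E_s$ be the event that $h(\hat\nu_a^{(j)},\nu_a)\le\sqrt{32dB_s/j}$ for all $a$ and all $j\le s$. Then
\[
\Pb(E_s^c)\le16Ks(2s+1)^d(eKs)^{-8d}\le(eKs)^{-4}.
\]
Let $S$ be the last $s$ for which $E_s$ fails, with $S=0$ if there is none. Then $\E S\le\E S^2\le\sum_ss^2\Pb(E_s^c)\le1$. For every step $s>S$, Proposition~\ref{pro:lip} gives
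\begin{equation}\label{eq:good}
\Big|\sqrt{\hat D_{s,a}(\bl)}-\sqrt{D_{B_s}(\nu_a,\lambda_a)}\Big|\le\frac{\kappa_s}{\sqrt{N_{s,a}}}\qquad\text{for all }a\text{ and all }\bl .
\end{equation}
From now on, fix a step $t>S$ at which the algorithm does not stop.

\paragraph{Step 2: Some arm has a large total gain.}
We claim that for $S<s\le t$ there is $\bl\in\Alt(\bnu)$ with $U_{s,a}\ge D_{B_s}(\nu_a,\lambda_a)$ for all $a$. The cap in $U_{s,a}$ is harmless because $D_{B_s}\le2B_s$. If $m_s=m^*$, take $\bl=\bl_s$ and use \eqref{eq:good}.

If $m_s\ne m^*$, then $\bnu\in\cW_{m_s}$, and \eqref{eq:good} gives $\max_aN_{s,a}\hat D_{s,a}(\bnu)\le\kappa_s^2$. By the choice of $m_s$, some $\bl\in\cW_{m^*}$ has $\max_aN_{s,a}\hat D_{s,a}(\bl)\le4\kappa_s^2$. Using \eqref{eq:good} again gives $D_{B_s}(\nu_a,\lambda_a)\le9\kappa_s^2/N_{s,a}$. This proves the claim.

Let $\Gamma(\bn)\ge1$, and put $T'=\bc\cdot\bn$ and $w^*_a=c_an_a/T'$. The claim, \eqref{eq:reg} and $\cmin\|\bn\|_1\le T'$ give
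\[
\bm w^*\cdot\bm\gamma_s=\frac{\cmin}{T'}\,\bn\cdot\bm U_s\ge\frac{\cmin}{T'}\Gamma_{B_s}(\bn)\ge\frac{\cmin}{T'}-\frac1s\qquad(S<s\le t).
\]
All gains are nonnegative. Summing over $s$ and letting $T'\downarrow T^*$ gives
\begin{equation}\label{eq:low}
(t-S)\cmin\le T^*\Big(B_t+\max_a\sum_{s\le t}\gamma_{s,a}\Big).
\end{equation}

\paragraph{Step 3: The learner gains almost as much.}
Put $G=\sum_{s\le t}\bm w_s\cdot\bm\gamma_s=\sum_{s\le t}\bm x_s\cdot\bm U_s$. The update rule implies, for each arm $a$,
\[
\prod_{s\le t}\Big(1+\frac{\gamma_{s,a}}{\sqrt L}\Big)\le K\prod_{s\le t}\Big(1+\frac{\bm w_s\cdot\bm\gamma_s}{\sqrt L}\Big)\le Ke^{G/\sqrt L}.
\]
Using $\log(1+z)\ge z/(1+z)$, $\gamma_{s,a}\le2B_t$ and $\log K\le B_t$, we get
\begin{equation}\label{eq:prod}
\max_a\sum_{s\le t}\gamma_{s,a}\le\Big(1+\frac{2B_t}{\sqrt L}\Big)\big(G+B_t\sqrt L\big).
\end{equation}

\paragraph{Step 4: The gain is bounded by the evidence.}
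For $S<s\le t$, we have $\inf_{\bl\in\cW_{m_s}}\sum_ax_{s,a}D_{B_s}(\nu_a,\lambda_a)\le\Gamma_{B_s}(\bm x_s)$. Indeed, equality holds if $m_s=m^*$, and the left side is zero otherwise. Minkowski's inequality then gives
\[
\sqrt{\bm x_s\cdot\bm U_s}\le\sqrt{\Gamma_{B_s}(\bm x_s)}+5\kappa_s\sigma_s .
\]
Here the bonus contributes $3\kappa_s\sigma_s$, the tolerance in choosing $\bl_s$ contributes $\sigma_s$, and \eqref{eq:good} contributes $\kappa_s\sigma_s$. Since $z\le2\log(1+z)$ on $[0,1]$,
\[
\sum_{s\le t}\sigma_s^2\le\sum_a\sum_{s\le t}\frac{x_{s,a}}{1+X_{s-1,a}}\le2K\log(1+t)\le2KB_t .
\]
Each step $s\le S$ contributes at most $2B_t$ to $G$. Minkowski's inequality over $s$ and superadditivity now give
\[
\sqrt G\le\sqrt{2SB_t}+\sqrt{\Gamma_{B_t}(\bm X_t)}+5\kappa_t\sqrt{2KB_t}.
\]
We have $\bm X_t\le\bm N_t$, and the algorithm does not stop at step $t$. So \eqref{eq:good} gives
\[
\sqrt{\Gamma_{B_t}(\bm X_t)}\le\sqrt{Z_t(m^*)}+\kappa_t\sqrt K\le\sqrt{\beta(t,\delta)}+\kappa_t\sqrt K .
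\]
Altogether,
\begin{equation}\label{eq:G}
\sqrt G\le\sqrt L+C\sqrt{Kd(1+S)}\,B_t^2 .
\end{equation}

\paragraph{Step 5: Conclusion.}
For $R\ge0$ we have $(1+2B_t/\sqrt L)^{1/2}(\sqrt L+R)\le\sqrt L+B_t+\sqrt{3B_t}\,R$. Combining \eqref{eq:low}, \eqref{eq:prod} and \eqref{eq:G} therefore gives
\begin{equation}\label{eq:implicit}
(t-S)\cmin\le T^*\Big(\sqrt L+C\sqrt{Kd(1+S)}\,B_t^{5/2}\Big)^2 .
\end{equation}
In particular, $eKt\le CK^2db^5L(1+S)(1+T^*/\cmin)\log^5(eKt)$. Since $\log^5y\le C\sqrt y$ for $y\ge1$, it follows that $B_t\le C\Lambda(1+\log(1+S))$. Substituting this into \eqref{eq:implicit},
\[
t\,\cmin\le S\cmin+T^*\Big(\sqrt L+C\sqrt{Kd}\,\Lambda^{5/2}(1+S)\Big)^2 .
\]
This also holds trivially for $t\le S$, so it holds for every step at which the algorithm continues. Hence the algorithm stops almost surely.

If it stops at step $t+1$, its cost is at most $\sum_ac_a(2+X_{t,a})=2\|\bc\|_1+t\,\cmin$. Take expectations, using Minkowski's inequality, $\E S\le1$ and $\E(1+S)^2\le4$. \qed

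\subsection{Proof of Corollary~\ref{cor:zero}}

Let $\hat\bc$ and $\tilde\bc$ be the average and the clipped costs, and let $\bm N$ be the counts in the run of CAVE. Correctness holds conditionally on $\tilde\bc$.

Fix $\bn$ with $\Gamma(\bn)\ge1$. For large $L$ the instance is $(d,\log(eL))$-regular. Also $T^*(\tilde\bc,\bnu)\le\tilde\bc\cdot\bn$, and $\Lambda=O(\log^2L)$ uniformly in $\tilde\bc$. Theorem~\ref{thm:upper} gives
\[
\E[\tilde\bc\cdot\bm N\mid\tilde\bc]\le(1+o(1))(\tilde\bc\cdot\bn)L+3KL^r .
\]
On the event $\|\hat\bc-\bc\|_\infty\le L^{-r}$, we have $\bc\le(1+o(1))\tilde\bc$ and $\tilde\bc\cdot\bn\le\bc\cdot\bn+o(1)$. By Chebyshev's inequality, the complement has probability $O(L^{2r-1/2})$. On the complement, $\bc\le\|\bc\|_\infty L^r\tilde\bc$, so the conditional cost is $O(L^{1+2r})$. The product is $o(L)$ because $r<1/8$.

The initial pulls cost $O(\sqrt L)$. Hence $\limsup\E[\Cost]/L\le\bc\cdot\bn$. Minimizing over $\bn$ and applying Theorem~\ref{thm:lower} gives the limit. Finally, $\E\|\tilde\bc\|_1=O(1)$, so $\E\tau\le K\lceil\sqrt L\rceil+L^r\,\E[\tilde\bc\cdot\bm N]=O(L^{1+r})$. \qed

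\section{SPECIAL CASES}\label{app:special}

\subsection{Proof of Theorem~\ref{thm:monotone}}

\begin{lemma}\label{lem:proj}
Use the monotone class on an interval $\cX$. Let $0<\eta\le1/5$ and $\bar\lambda=(1-\eta)\lambda+\eta\rho$. There is a law $\lambda^\circ\preceq\bar\lambda$ with $\KL(\rho,\lambda^\circ)\le D_{\log(1/\eta)}(\rho,\lambda)+3\eta$. The same holds with $\lambda^\circ\succeq\bar\lambda$.
\end{lemma}

\begin{proof}
Maximize $\Psi(f)=\rho(\log f)-\bar\lambda(f)$ over bounded nondecreasing $f\ge0$. Replacing $f$ by $\min\{f,1/\eta\}$ does not decrease $\Psi$, because $\log(\eta f)\le\eta(f-1/\eta)$ and $\eta\rho\le\bar\lambda$. Helly's selection theorem and Fatou's lemma thus give a maximizer $f\le1/\eta$. It is positive $\rho$-almost everywhere, since $\Psi(f)\ge\Psi(1)$.

Comparing $f$ with its positive multiples gives $\bar\lambda(f)=1$. Let $\omega$ be the measure with density $1/f$ with respect to $\rho$. Compare $f$ with $f+z\mathbf 1_{(x,\infty)}$ and let $z\downarrow0$. Monotone convergence gives
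\[
\omega((x,\infty))\le\bar\lambda((x,\infty))\qquad\text{for all }x\in[-\infty,\infty).
\]
In particular, $e_0=1-\omega(\cX)\ge0$. Let $\bar F$ be the distribution function of $\bar\lambda$, and let $\omega_0$ be the measure with distribution function $\min\{e_0,\bar F\}$. Then $\lambda^\circ=\omega+\omega_0$ is a law on $\cX$.

If $\bar F(x)\le e_0$, then $\lambda^\circ((-\infty,x])\ge\bar F(x)$. Otherwise $\lambda^\circ((x,\infty))=\omega((x,\infty))\le1-\bar F(x)$. Hence $\lambda^\circ\preceq\bar\lambda$. Since $\lambda^\circ\ge\omega$, we also have $\KL(\rho,\lambda^\circ)\le\rho(\log f)$.

The test $g=\log\max\{f,\eta\}$ lies in $\cF_{\log(1/\eta)}$. It satisfies $\rho(g)\ge\rho(\log f)$ and $\lambda(e^g)\le(1-\eta)^{-1}+\eta\le1+3\eta$. This proves the first statement, and reflection gives the second.
\end{proof}

\paragraph{Regularity.}
Let $\bl\in\Alt(\bnu)$, so that $\lambda_i\trianglelefteq\lambda_j$ for some $(i,j)\in\cI_{m^*}$. Put $\eta=\varepsilon/(5A)$. Lemma~\ref{lem:proj} gives laws
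\[
\lambda_i^\circ\preceq(1-\eta)\lambda_i+\eta\nu_i,\qquad\lambda_j^\circ\succeq(1-\eta)\lambda_j+\eta\nu_j .
\]
Let $\pi_i,\pi_j$ be supplied by \eqref{eq:stable} with $(\rho,\rho')=(\nu_i,\nu_j)$. Define $\lambda_a'=(1-A\eta)\lambda_a^\circ+A\eta\pi_a$ for $a\in\{i,j\}$, and $\lambda_a'=\nu_a$ for the other arms. Monotonicity gives $\lambda_i'\trianglelefteq\lambda_j'$, so $\bl'\in\Alt(\bnu)$. For $a\in\{i,j\}$,
\[
\KL(\nu_a,\lambda_a')\le\KL(\nu_a,\lambda_a^\circ)-\log(1-A\eta)\le D_{\log(1/\eta)}(\nu_a,\lambda_a)+5A\eta .
\]
Since $5A\eta=\varepsilon$ and $\log(1/\eta)\le\log(5A)\log(e/\varepsilon)$, Definition~\ref{def:reg} holds.

\paragraph{The examples.}
All the listed relations are monotone, so it remains to check \eqref{eq:stable}.

(a) Take $A=1$, $\pi=(1-\eta)\rho'+\eta\rho$ and $\pi'=\rho$. The two sides of \eqref{eq:stable} are $(1-\eta)^2\lambda$ and $(1-\eta)^2\lambda'$, each increased by the same measure $\eta\rho+\eta(1-\eta)\rho'$. Both relations are preserved by this operation.

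(b) Put $w=(1-A\eta)(1-\eta)$. Then $A\eta\le1-w\le(A+1)\eta$, so the choice of $A$ gives $\eta\le\alpha(1-w)\le A\eta$. Let $\pi,\pi'$ be point masses at $y,y'$. Denote the distribution functions of $\lambda,\lambda'$ by $F,F'$, and those of the two sides of \eqref{eq:stable} by $\tilde F,\tilde F'$. Then
\[
\tilde F-\alpha\ge w(F-\alpha)\ \text{ on }[y,\infty),\qquad\tilde F'-\alpha\le w(F'-\alpha)\ \text{ on }(-\infty,y').
\]
For the quantile, let $y,y'$ be the quantiles of $\lambda,\lambda'$. The first quantile does not increase and the second does not decrease. For the conditional value-at-risk, take $y=0$ and $y'=1$. The first score becomes at most $w$ times its old value, and the second at least $w$ times its old value.

(c) Let $\bar\lambda=(1-\eta)\lambda+\eta\rho$ and $\bar\lambda'=(1-\eta)\lambda'+\eta\rho'$ have means $\bar\mu$ and $\bar\mu'$. Comparing $\rho$ and $\rho'$ with the point masses $\delta_1$ and $\delta_0$ shows that $s(\bar\lambda)-s(\bar\lambda')\le2A_0\eta$. The choice $\pi=\delta_0$, $\pi'=\delta_1$ lowers this difference by at least $A\eta(\bar\mu+1-\bar\mu')/A_0\ge0$. If the difference was positive, then
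\[
A_0(\bar\mu+1-\bar\mu')\ge s(\bar\lambda)-s(\delta_0)+s(\delta_1)-s(\bar\lambda')\ge1/A_0 .
\]
The decrease is then at least $A\eta/A_0^3=2A_0\eta$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:means}}

\begin{lemma}\label{lem:clip}
Let $f\in\cF$ be nonnegative, with $\lambda(f)\le1$ and $\rho(f^{1/q})\le Q$ for some $q,Q\ge1$. Put $b=q\log(2qQ+2)$. Then $D_{b\log(e/\varepsilon)}(\rho,\lambda)\ge\rho(\log f)-\varepsilon/2$ for all $\varepsilon\in(0,1]$.
\end{lemma}

\begin{proof}
Let $B=b\log(e/\varepsilon)$, and let $g\in\cF_B$ be $\log f$ clipped to $[-B,B]$. Then $\lambda(e^g)\le1+e^{-B}$. Since $(\log f-B)_+\le qf^{1/q}e^{-B/q}$, we have $\rho(g)\ge\rho(\log f)-qQe^{-B/q}$. The total loss is at most $(qQ+1)e^{-B/q}\le\varepsilon/2$.
\end{proof}

For (a) and (b), let $\bl\in\Alt(\bnu)$, and let $y_a$ be the mean of $\lambda_a$ clipped to $[\min_i\mu_i,\max_i\mu_i]$. Clipping preserves weak inequalities, so every $\bl'\in\cM^K$ with means $\bm y$ lies in $\Alt(\bnu)$. Moreover, $y_a$ lies between $\mu_a$ and the mean of $\lambda_a$. If $y_a=\mu_a$, take $\lambda_a'=\nu_a$. By symmetry, it remains to treat $y_a>\mu_a$.

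(a) Use the monotone class. Let $\lambda_a'$ be the member of the family with mean $y_a$, and let $f=d\nu_a/d\lambda_a'$. This function is decreasing and $\lambda_a\succeq\lambda_a'$, so $\lambda_a(f)\le\lambda_a'(f)=1$. Also $\nu_a(\log f)=\KL(\nu_a,\lambda_a')$. The parameters of $\nu_a$ and $\lambda_a'$ lie in a fixed compact subset of the open parameter interval. Hence $\nu_a(f^{1/q})$ is bounded uniformly in $\bl$ for large $q$, and Lemma~\ref{lem:clip} applies. For unit-variance Gaussians, take $q=1$ and note that $\nu_a(f)=e^{(y_a-\mu_a)^2}$.

(b) Use the class generated by the span of $1$, $x$ and $|x|^p$. We need the dual formula of \citet{ajg2020}. For $\mu_a<y<1$, it states that the infimum of $\KL(\nu_a,\lambda')$ over $\lambda'\in\cM$ with mean at least $y$ equals the maximum of $\nu_a(\log f)$ over the functions
\[
f(x)=1-l_1(x-y)-l_2(1-|x|^p),\qquad l_1,l_2\ge0,
\]
that are nonnegative on $\R$. Let $f$ be a maximizer for $y=y_a$. Then $\lambda_a(f)\le1$. The condition $f(1)\ge0$ gives $l_1\le1/(1-y_a)$, so
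\[
\nu_a(f)\le1+\frac{y_a-\mu_a}{1-y_a}\le\frac2{1-\|\bmu\|_\infty}.
\]
Choose $\lambda_a'$ within $\varepsilon/2$ of the infimum. Mixing it with $\nu_a$ makes its mean exactly $y_a$, keeps it in $\cM$ and does not increase the divergence. Lemma~\ref{lem:clip} with $q=1$ gives the claim.

(c) Use the class generated by the constants and the sufficient statistics. Take $\bl'=\bl$ and $f=d\nu_a/d\lambda_a$. By compactness, $\nu_a(f^{1/q})$ is uniformly bounded for large $q$, and Lemma~\ref{lem:clip} applies. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

Fix $(i,j)\in\cI_{m^*}$ and $n_i,n_j>0$. Put $\alpha=n_i/(n_i+n_j)$, $\bar\alpha=1-\alpha$ and
\[
J_{ij}(\bn)=\inf_{\lambda_i\preceq\lambda_j}\big[n_i\KL(\nu_i,\lambda_i)+n_j\KL(\nu_j,\lambda_j)\big].
\]
Then $\Gamma$ is the minimum of $J_{ij}$ over $\cI_{m^*}$. For nondecreasing $p:\R\to[0,1]$, the relation $\lambda_i\preceq\lambda_j$ gives $\lambda_i(p)+\lambda_j(1-p)\le1$. Together with $\KL(\nu,\lambda)\ge\nu(\log f)-\lambda(f)+1$, this yields
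\begin{equation}\label{eq:weak}
J_{ij}(\bn)\ge n_i\,\nu_i\Big(\log\frac p\alpha\Big)+n_j\,\nu_j\Big(\log\frac{1-p}{\bar\alpha}\Big).
\end{equation}

(a) Define
\[
\phi(z)=\bar\alpha\Big(z-\frac{1+\alpha}6z^2\Big),\qquad\bar\phi(z)=-\alpha\Big(z+\frac{1+\bar\alpha}6z^2\Big).
\]
We first show that
\begin{equation}\label{eq:point}
\alpha e^{\phi(z)}+\bar\alpha e^{\bar\phi(z)}\le1\qquad\text{for all }z\in\R .
\end{equation}
For $q\in(0,1)$, let $v=\alpha\bar\alpha+(1-2\alpha)(q-\alpha)/3$, which is positive. Direct expansion gives
\[
q\phi(z)+(1-q)\bar\phi(z)=(q-\alpha)z-\frac{vz^2}2\le\frac{(q-\alpha)^2}{2v}.
\]
Let $q_s=\alpha+s(q-\alpha)$. Then $q_s(1-q_s)\le\alpha\bar\alpha+s(1-2\alpha)(q-\alpha)$, and the density $2(1-s)$ on $[0,1]$ has mean $1/3$. Taylor's formula and Jensen's inequality give
\[
\kl(q,\alpha)=(q-\alpha)^2\int_0^1\frac{(1-s)\,ds}{q_s(1-q_s)}\ge\frac{(q-\alpha)^2}{2v}.
\]
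The logarithm of the left side of \eqref{eq:point} equals $\sup_q[q\phi(z)+(1-q)\bar\phi(z)-\kl(q,\alpha)]$. So \eqref{eq:point} follows.

The function $\phi$ increases up to its maximum at $z_0=3/(1+\alpha)$, and $\bar\phi$ decreases on $[0,\infty)$. Hence $P(z)=\alpha\exp\phi(\min\{z,z_0\})$ is nondecreasing. By \eqref{eq:point}, it satisfies $\log(P/\alpha)\ge\phi$ and $\log((1-P)/\bar\alpha)\ge\bar\phi$ everywhere.

Let $\Delta=\mu_i-\mu_j>0$, $x_0=(\mu_i+\mu_j)/2$ and $V=\sigma^2+\Delta^2/4$. Both arms have second moment at most $V$ about $x_0$. Apply \eqref{eq:weak} with $p(x)=P(\theta(x-x_0))$ and $\theta=\Delta/V$. This gives
\[
J_{ij}(\bn)\ge H_{ij}(\bn)\Big(\theta\Delta-\frac{\theta^2V}2\Big)=\frac{H_{ij}(\bn)}{2\sigma^2/\Delta^2+1/2},\qquad H_{ij}(\bn)=\frac{n_in_j}{n_i+n_j}.
\]
An allocation $\bn$ is feasible for the Gaussian problem exactly when $H_{ij}(\bn)\ge2\sigma^2/\Delta^2$ for every pair in $\cI_{m^*}$. The function $H_{ij}$ is superadditive, so $H_{ij}(\bn+\mathbf 1)\ge H_{ij}(\bn)+1/2$. Thus $\Gamma(\bn+\mathbf 1)\ge1$, and the additional cost is $\|\bc\|_1$.

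(b) The alternatives within the family are also alternatives for dominance, so $T^*_{\rm sd}\ge T^*$. Conversely, let $\bar\nu=\alpha\nu_i+\bar\alpha\nu_j$. In an exponential family, $p=\alpha\,d\nu_i/d\bar\nu$ is nondecreasing. So \eqref{eq:weak} gives
\[
J_{ij}(\bn)\ge n_i\KL(\nu_i,\bar\nu)+n_j\KL(\nu_j,\bar\nu).
\]
Give all zero-cost arms a common count tending to infinity. If both $i$ and $j$ have zero cost, then $J_{ij}\to\infty$. If only $i$ does, then $\bar\nu\to\nu_i$ in total variation, and lower semicontinuity gives $\liminf J_{ij}\ge n_j\KL(\nu_j,\nu_i)$. The remaining case is symmetric.

Every allocation feasible for the known family has $n_j\KL(\nu_j,\nu_i)\ge1$, because replacing $\nu_j$ by $\nu_i$ gives an alternative. The same holds with $i$ and $j$ exchanged. Multiplying such an allocation by $1+\varepsilon$ and enlarging its zero-cost coordinates therefore makes it feasible for dominance. Hence $T^*_{\rm sd}\le(1+\varepsilon)T^*$ for every $\varepsilon>0$. \qed

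\end{document}
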